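# Truthful Multiagent Planning in a Number of Rounds Independent of Network Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study selfish players whose private convex planning problems are coupled through shared resources. We give nearly efficient, exactly dominant-strategy mechanisms that are *local*: a player's resources and payment depend only on reports within a radius that does not grow with the network. Resource managers are trusted, and message size and local computation are unrestricted.

Suppose each player can use at most $d$ resources and each resource has at most $\Delta$ users. For soft constraints with penalties of bounded slope, our mechanisms are individually rational, never run a deficit, and lose at most an $\varepsilon$ fraction of the largest possible resource bill. A deterministic mechanism achieves this with radius $O(\varepsilon^{-2}\log(1/\varepsilon)\log(d\Delta))$. A randomized one achieves the loss bound in expectation with radius $O(d\varepsilon^{-1}\log(1/\varepsilon))$. Radius $\Omega(1/\varepsilon)$ is necessary even for obedient players.

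For hard capacities and monotone concave valuations of arbitrary magnitude, one shared random number and private coins give a $1-\varepsilon$ fraction of the optimal welfare in expectation, with radius $(d\Delta/\varepsilon)^{O(1/\varepsilon)}$. The budget balances exactly if no connected component is too small.

**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Multiagent planning, mechanism design, local algorithms, dominant strategies

## 1. INTRODUCTION

In this paper we construct truthful planning mechanisms in which no information has to cross the network. Our starting point is the mechanism of Calliess and Gordon [3], where each resource has an agent who learns its price and each player talks only to the resources she uses. Its appeal is locality: there is no central planner to overload or to fail. Its authors left open how to make it incentive compatible.

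The usual remedy is to charge Vickrey–Clarke–Groves (VCG) payments. These require solving the entire problem with and without each player, so the outcome again depends on the whole network. We show that one can have exact incentives and keep locality.

- **Soft constraints.** Let $\Lambda$ be the total bill if every player bought her maximum consumption at the highest marginal penalty. We obtain dominant strategies, individual rationality, no deficit, and social cost at most $\mathrm{OPT}+\varepsilon\Lambda$. The radius is $O(\varepsilon^{-2}\log(1/\varepsilon)\log(d\Delta))$ deterministically (Thm. 4.2), or $O(d\varepsilon^{-1}\log(1/\varepsilon))$ with the cost bound holding in expectation (Thm. 4.3).
- **Optimality.** Radius $\Omega(1/\varepsilon)$ is needed even without incentives (Thm. 4.4). So for each fixed $d\ge2$, truthfulness costs randomized mechanisms at most a logarithmic factor in radius.
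- **Hard constraints.** For monotone concave valuations we obtain a multiplicative $1-\varepsilon$ guarantee in expectation. The radius depends only on $d,\Delta,\varepsilon$, and the mechanism uses shared randomness (Thm. 5.1). Rounding gives a truthful-in-expectation mechanism for matching markets (Cor. 5.2).

Unlike [3], we treat the resource agents as trusted *managers*, to whom players report their cost functions. We bound the number of rounds, not the size of messages.

The difficulty lies in networks that expand rapidly. After smoothing, a single player's influence decays exponentially with distance. But the boundary of a ball can grow at a much faster exponential rate, so this decay does not justify running VCG in a ball and ignoring everything outside.

We instead use a short negotiation to produce one reference plan. Each player chooses from a menu computed without her report. The menu includes a *premium* that covers the discrepancy between her choice and the reference plan, whatever she might report. Truthfulness and solvency then hold by construction. The main work is to prove that these worst-case premiums are small on average.

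## 2. PRELIMINARIES

For a proper closed convex function $h$ on a Euclidean space, let $\mathrm{prox}_h(z)=\arg\min_x h(x)+\frac12\|x-z\|^2$. We use three standard facts [2].

- $x=\mathrm{prox}_h(z)$ if and only if $z-x\in\partial h(x)$.
- Both $\mathrm{prox}_h$ and $2\,\mathrm{prox}_h-I$ are nonexpansive.
- If $g$ is convex with $L$-Lipschitz gradient, then $\langle x-x',\nabla g(x)-\nabla g(x')\rangle\ge\|\nabla g(x)-\nabla g(x')\|^2/L$.

Throughout, $0<\varepsilon\le 1/2$.

### 2.1 Model and Notation

There are $k$ players and $n$ resources. Player $i$ can use a public nonempty set $R_i$ of at most $d$ resources. Each resource has at most $\Delta$ users, where $\Delta\ge2$. Players who share a resource are *neighbors*. We write $B_q(i)$ for the set of players within distance $q$ of $i$, so $|B_q(i)|\le(d\Delta)^q$.

Player $i$ receives a bundle $x_i\in X_i=[0,1]^{R_i}$, and $X=\prod_iX_i$. Her private cost $c_i$ is any proper closed convex function with domain in $X_i$. If she pays $p_i$, her loss is $c_i(x_i)+p_i$.

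There are public weights $w_{ij}>0$ for $j\in R_i$. Put
$$w_i=\sum_jw_{ij},\qquad W_j=\sum_iw_{ij},\qquad \Lambda=\sum_iw_i,\qquad m_j(x)=\frac1{W_j}\sum_iw_{ij}x_{ij},$$
and $w(S)=\sum_{i\in S}w_i$. Resource $j$ has a public penalty $b_j:\mathbb R\to\mathbb R$ that is convex, nondecreasing, 1-Lipschitz, and zero on $(-\infty,0]$. The social cost is
$$\omega(x)=\sum_ic_i(x_i)+\mathrm{pen}(x),\qquad \mathrm{pen}(x)=\sum_jW_jb_j(m_j(x)),$$
and OPT is its minimum. As in [3], the managers bear the penalties and collect the payments.

This contains the model of [3] after a change of units. Suppose the penalty for resource $j$ has slope at most $u_j$, and player $i$ is known to consume at most $\ell_{ij}$ of it. Take $w_{ij}=u_j\ell_{ij}$, and let $c_i(x_i)$ be the cost of her cheapest plan with consumption $(\ell_{ij}x_{ij})_j$.

All norms are weighted:
$$\|x\|^2=\sum w_{ij}x_{ij}^2,\qquad \|x\|_1=\sum w_{ij}|x_{ij}|.$$
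Gradients, strong convexity and proximal maps refer to $\|\cdot\|$. We write $\|x\|_S$ for the norm of the coordinates belonging to a set $S$ of players. Note that $\|x_i\|_1\le\sqrt{w_i}\|x_i\|$ and that pen is 1-Lipschitz for $\|\cdot\|_1$. By Jensen's inequality,
$$W_jm_j(x)^2\le\sum_iw_{ij}x_{ij}^2.\tag{1}$$

### 2.2 Local mechanisms

A mechanism has *radius* $R$ if $(x_i,p_i)$ depends only on the reports, public data, identifiers and coins in $B_R(i)$, and on $d,\Delta,\varepsilon$. If managers that share a user are linked, they can run such a mechanism in $O(R)$ rounds. Players never relay messages.

We call a mechanism *sound* if the following hold for all reports and all coin outcomes.

**(M)** Player $i$ faces a continuous menu $Q_i$ on $X_i$ that is independent of her report and satisfies $0\le Q_i(\xi)\le2\|\xi\|_1$. She receives a minimizer $x_i$ of her reported cost plus $Q_i$, and pays $p_i=Q_i(x_i)$.

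**(B)** There are $p_{ij}\ge0$ with $\sum_{j\in R_i}p_{ij}\le p_i$ for every player and $\sum_{i:j\in R_i}p_{ij}\ge W_jb_j(m_j(x))$ for every resource.

Property (M) makes truthful reporting a dominant strategy. It also gives individual rationality in the sense of [3], namely $c_i(x_i)+p_i\le c_i(0)$. Property (B) says that each resource's penalty is covered by its own users.

## 3. PROBLEM TRANSFORMATION

We first smooth the problem and define the negotiation. We then describe the menus that will be matched to its outcome. Fix $\lambda=\varepsilon/14$ and $\rho=1-\lambda/2$.

### 3.1 Smoothing the penalties

Define
$$\pi_j(t)=\frac{b_j(t+\lambda)-b_j(t)}{\lambda},\qquad \tilde b_j(t)=\int_0^t\pi_j,\qquad g(x)=\frac\lambda2\|x\|^2+\sum_jW_j\tilde b_j(m_j(x)).$$
The price $\pi_j$ is nondecreasing, takes values in $[0,1]$, and is $1/\lambda$-Lipschitz. For $t\ge0$ we have $b_j(t)\le\tilde b_j(t)\le b_j(t)+\lambda$. Hence
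$$\mathrm{pen}\le g\le\mathrm{pen}+\tfrac32\lambda\Lambda\quad\text{on }X.\tag{2}$$
The gradient is $\nabla g(x)_{ij}=\lambda x_{ij}+\pi_j(m_j(x))$. The function $g$ separates over resources. Each resource's term is $\lambda$-strongly convex in its own coordinates and, by (1), has a $(\lambda+1/\lambda)$-Lipschitz gradient.

### 3.2 Planning as repeated negotiation

Let $h=(h_i)$ be a profile of proper closed convex costs, whose domains need not lie in $X_i$. Let $x^h$ minimize $\sum_ih_i(x_i)+g(x)$. Put
$$G=2\,\mathrm{prox}_g-I,\qquad T_h=(2\,\mathrm{prox}_h-I)\circ G.$$
Here $G$ acts separately on each resource, and $\mathrm{prox}_h$ acts separately on each player. The map $T_h$ is the Peaceman–Rachford iteration, whose linear convergence is known [7, 15]. We include the argument because we need a localized form.

**LEMMA 3.1.** *$G$ is a $\rho$-contraction on each resource. If profiles $h,h'$ agree on a set $B$ of players, and $B^+$ consists of $B$ and its neighbors, then*
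$$\|T_hz-T_{h'}y\|_B\le\rho\|z-y\|_{B^+}.\tag{3}$$
*The same bound holds for $\|\mathrm{prox}_h(Gz)-\mathrm{prox}_{h'}(Gy)\|_B$. The unique fixed point of $T_h$ is $z^h=x^h+\nabla g(x^h)$, and $x^h=\mathrm{prox}_h(Gz^h)$.*

PROOF. If $z=x+\nabla g(x)$, then $Gz=x-\nabla g(x)$. Restrict to one resource and take two points $x$. Let $a$ be their difference and $e$ the difference of their gradients. Then $\|a\|^2\le\langle a,e\rangle/\lambda$ and $\|e\|^2\le(\lambda+1/\lambda)\langle a,e\rangle$, so $\|a+e\|^2\le(4/\lambda)\langle a,e\rangle$. Therefore
$$\|a-e\|^2=\|a+e\|^2-4\langle a,e\rangle\le(1-\lambda)\|a+e\|^2\le\rho^2\|a+e\|^2.$$
The players' maps are nonexpansive, and all users of a resource touched by $B$ lie in $B^+$. This gives both localized bounds.

Optimality of $x^h$ says $-\nabla g(x^h)\in\partial h(x^h)$. Hence $\mathrm{prox}_h(Gz^h)=x^h$ and $T_hz^h=z^h$. □

For a profile $c$ of reports, the *run* is $z_0=0$, $z_{t+1}=T_cz_t$. For a number $r$ chosen later, the *reference plan* is
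$$A(c)=\mathrm{prox}_c(Gz_r)=\tfrac12(z_{r+1}+Gz_r)\in X.$$
Information moves by one neighbor per step. Whenever $x^h_{ij}\in[0,1]$, we have $z^h_{ij}\in[0,3]$. Thus
$$\|z_t-z^c\|\le3\rho^t\sqrt\Lambda,\qquad \|A(c)-x^c\|\le3\rho^r\sqrt\Lambda.\tag{4}$$

These bounds control only an average over the network. The next bound holds for every player.

**LEMMA 3.2.** *Let $z_t,y_t$ be the runs of two report profiles that differ only at player $i$. For all $t,q\ge0$, the norm of $z_t-y_t$ on the players at distance at least $q$ from $i$ is at most $(4/\lambda)\rho^q\sqrt{w_i}$.*

PROOF. Both proximal maps of player $i$ take values in $X_i$, which has diameter $\sqrt{w_i}$. So $\|z_{t+1}-y_{t+1}\|\le\rho\|z_t-y_t\|+2\sqrt{w_i}$, which proves the case $q=0$. For $q\ge1$, apply (3) to the players at distance at least $q$ and use induction on $q$. □

### 3.3 Introduction of premiums

For a plan $x$, define the marginal penalties
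$$\sigma_{ij}(x)=w_{ij}\int_0^{x_{ij}}\pi_j\big(m_j(x)-w_{ij}\tau/W_j\big)\,d\tau,\qquad \sigma_i=\sum_{j\in R_i}\sigma_{ij}.$$
Thus $\sigma_{ij}$ is the decrease in $W_j\tilde b_j(m_j)$ when player $i$ is removed.

An *offer* to player $i$ is a pair $(P,f)$. The *premium* $f$ is a nonnegative number. The function $P:X_i\to\mathbb R$ is nondecreasing, $\lambda$-strongly convex and 2-Lipschitz for $\|\cdot\|_1$, with $P(0)=0$.

Fix the other reports $c_{-i}$. The offer is *safe* if, for **every** report $c_i'$, the demand $\hat x=\arg\min(c_i'+P)$ and the plan $A=A(c_i',c_{-i})$ satisfy
$$\|\hat x-A_i\|_1+\big(\sigma_i(A)-P(\hat x)\big)^+\le f.\tag{5}$$
Whether an offer is safe depends only on data in $B_{r+2}(i)$, and not on $i$'s actual report.

We will take $P$ to be a VCG price in a suitable economy. To measure its error, we use the seminorm
$$[y]_i^2=\|y_i\|^2+\sum_{j\in R_i}w_{ij}m_j(y)^2.$$
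By (1),
$$[y]_i\le\sqrt2\,\|y\|_{B_1(i)},\qquad \sum_i[y]_i^2\le2\|y\|^2.\tag{6}$$

**LEMMA 3.3.** *Fix proper closed convex costs $h_l$ for $l\ne i$. Put*
$$\Phi(\xi)=\min_{x_{-i}}\Big\{\sum_{l\ne i}h_l(x_l)+g(\xi,x_{-i})\Big\},\qquad P=\Phi-\Phi(0).$$
*Suppose $[A(c_i',c_{-i})-x^{(c_i',h_{-i})}]_i\le e$ for every report $c_i'$. Then $(P,\;2\lambda^{-1}\sqrt{w_i}\,e)$ is a safe offer.*

PROOF. Partial minimization shows that $\Phi-\frac\lambda2\|\cdot\|^2$ is convex. For $\xi\in X_i$ and any $x_{-i}$, the ordinary partial derivative of $g$ in $\xi_j$ lies in $[0,2w_{ij}]$. So $P$ is nondecreasing and 2-Lipschitz.

Fix $c_i'$ and write $x=x^{(c_i',h_{-i})}$. Then $\hat x=x_i$. Using $x_{-i}$ as a candidate in $\Phi(0)$ gives
$$P(\hat x)\ge g(x)-g(0,x_{-i})\ge\sigma_i(x).$$
With $y=A-x$, the formula for $\sigma_{ij}$ gives $|\sigma_{ij}(A)-\sigma_{ij}(x)|\le w_{ij}(|y_{ij}|+|m_j(y)|/\lambda)$. By Cauchy–Schwarz, the left side of (5) is therefore at most
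$$2\|y_i\|_1+\lambda^{-1}\sum_{j\in R_i}w_{ij}|m_j(y)|\le2\lambda^{-1}\sqrt{w_i}\,[y]_i.\qquad\square$$

## 4. DESIGN GOALS

To *pin* a player at $\xi\in X_i$ means to replace her report by the cost that is $0$ at $\xi$ and $+\infty$ elsewhere. Both mechanisms of this section have the following form.

1. Independently of the reports, choose a possibly empty set $Z$ of players and pin each at some bundle. Call the resulting profile $\tilde c$.
2. Give each $i\in Z$ the menu $Q_i=2\|\cdot\|_1$. Her pinned bundle is used only in the negotiation.
3. For each $i\notin Z$, use $\tilde c_{-i}$ to select an offer $(P_i,f_i)$ that is safe for $\tilde c_{-i}$. Give her the menu $Q_i=\min\{P_i+f_i,\;2\|\cdot\|_1\}$.

Each player receives a best bundle on her menu according to her report, with ties broken by a fixed rule. Write $F=\sum_{i\notin Z}f_i$.

**LEMMA 4.1.** *Every mechanism of this form is sound. If $3\rho^r\le\lambda$, $\mathbb E\,w(Z)\le\lambda\Lambda$ and $\mathbb EF\le\lambda^3\Lambda$, then truthful reports give $\mathbb E\,\omega(x)\le\mathrm{OPT}+\varepsilon\Lambda$.*

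PROOF. Write $A=A(\tilde c)$ and $x^*=x^{\tilde c}$. For $i\notin Z$, let $\hat x_i=\arg\min(c_i+P_i)$.

**Truthfulness and individual rationality.** Property (M) holds by construction.

**Budget.** Let $S$ be the set of players outside $Z$ who pay $P_i(x_i)+f_i$. Such a player minimizes $c_i+P_i$, so $x_i=\hat x_i$. By (5), her payment covers the amounts
$$p_{ij}=\sigma_{ij}(A)+w_{ij}|x_{ij}-A_{ij}|.$$
Every other player pays $2\|x_i\|_1$, which covers the amounts $p_{ij}=w_{ij}x_{ij}$.

Let $A^S$ be $A$ with all bundles outside $S$ set to zero. Then
$$W_jb_j(m_j(x))\le W_j\tilde b_j(m_j(A^S))+\sum_iw_{ij}|x_{ij}-A^S_{ij}|.$$
Build $A^S$ from zero by adding one player at a time. By convexity, adding $i$ raises the first term on the right by at most $\sigma_{ij}(A)$. So the right side is at most $\sum_ip_{ij}$, which proves (B).

**Efficiency.** For $i\notin Z$ we have $P_i\le Q_i\le P_i+f_i$. So $x_i$ minimizes $c_i+P_i$ to within $f_i$. Strong convexity and the Lipschitz bound give
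$$\|x_i-\hat x_i\|_1\le\sqrt{2w_if_i/\lambda},\qquad c_i(x_i)\le c_i(x_i^*)+2\|x_i-x_i^*\|_1+f_i.$$
Together with (4) and (5), the first inequality yields
$$\sum_{i\notin Z}\|x_i-x_i^*\|_1\le\sqrt{2\Lambda F/\lambda}+F+3\rho^r\Lambda=:Y.$$
In particular, $\mathrm{pen}(x)\le\mathrm{pen}(x^*)+Y+w(Z)$.

Let $x^o$ be socially optimal. Compare $x^*$ with the plan that equals $x^o$ outside $Z$ and the pinned bundles on $Z$. By (2),
$$\sum_{i\notin Z}c_i(x_i^*)+\mathrm{pen}(x^*)\le\sum_{i\notin Z}c_i(x_i^o)+\mathrm{pen}(x^o)+w(Z)+\tfrac32\lambda\Lambda.$$
For $i\in Z$, her menu gives $c_i(x_i)\le c_i(x_i^o)+2w_i$. Adding these bounds,
$$\omega(x)\le\mathrm{OPT}+\tfrac32\lambda\Lambda+4w(Z)+F+3Y.$$
By Jensen's inequality, the expected excess is at most $(\frac32+4+4\lambda^2+3\sqrt2+3)\lambda\Lambda\le14\lambda\Lambda$. □

It remains to find safe offers locally, with small total premium.

### 4.1 A deterministic mechanism

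**THEOREM 4.2.** *There is a deterministic sound mechanism of radius $O(\varepsilon^{-2}\log(1/\varepsilon)\log(d\Delta))$ whose truthful outcome satisfies $\omega(x)\le\mathrm{OPT}+\varepsilon\Lambda$.*

We run VCG in a ball of radius $s$. Its boundary conditions come from a much longer negotiation that does not use the player's report.

PROOF. Take $Z=\emptyset$ and an integer $s\ge2$ to be fixed below. For a player $i$, let $B=B_s(i)$ and $S=B_{s+1}(i)\setminus B$. Let $y_t$ be the run with $i$ pinned at $0$.

*The offer.* Define an economy by $h_l=c_l$ for $l\in B\setminus\{i\}$, and
$$h_l(x_l)=\tfrac12\|x_l-(y_r)_l\|^2\quad\text{on }\mathbb R^{R_l},\qquad l\notin B.$$
Let $P_i$ be the price from Lem. 3.3. Let $f_i=3\lambda^{-1}\sqrt{w_i}\,e_i$, where
$$e_i=3\rho^r\sqrt{w(B)}+8\lambda^{-2}\rho^s\sqrt{w_i}+\sum_{t<r}\rho^{r-1-t}\|y_t-y_r\|_S.\tag{7}$$
The quadratic costs separate over resources, so resources untouched by $B$ cancel in $\Phi-\Phi(0)$. The offer thus depends only on data in $B_{r+s+2}(i)$, and not on $c_i$.

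*Safety.* Fix any report $c_i'$. Let $z_t$ be the run of $(c_i',c_{-i})$, and let $\varphi$ be the fixed point for $(c_i',h_{-i})$. For $l\notin B$, the map $2\,\mathrm{prox}_{h_l}-I$ is the constant $(y_r)_l$. So $\varphi=y_r$ outside $B$. On $B$, the coordinates of $\varphi$ lie in $[0,3]$.

Put $a_t=\|z_t-\varphi\|_B$, so that $a_0\le3\sqrt{w(B)}$. By (3) and Lem. 3.2,
$$a_{t+1}\le\rho a_t+\|z_t-y_r\|_S\le\rho a_t+(4/\lambda)\rho^s\sqrt{w_i}+\|y_t-y_r\|_S.$$
Hence $a_r\le e_i$. By (6) and Lem. 3.1,
$$[A(c_i',c_{-i})-x^{(c_i',h_{-i})}]_i\le\sqrt2\,\|z_r-\varphi\|_{B_2(i)}\le\sqrt2\,e_i.$$
Lem. 3.3 shows that the offer is safe.

*Total premium.* Now let $z_t$ be the run of the actual reports, which is common to all players. Lem. 3.2 gives
$$\|y_t-y_r\|_S\le\|z_t-z_r\|_{B_{s+1}(i)}+(8/\lambda)\rho^s\sqrt{w_i}.$$
Each player lies in at most $K=(d\Delta)^{s+1}$ of the balls $B_{s+1}(i)$. By Cauchy–Schwarz and (4),
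$$\sum_i\sqrt{w_i}\,\|z_t-z_r\|_{B_{s+1}(i)}\le6\rho^t\sqrt K\,\Lambda,\qquad \sum_i\sqrt{w_i\,w(B_s(i))}\le\sqrt K\,\Lambda.$$
Substituting in (7),
$$F\le3\lambda^{-1}\big(24\lambda^{-2}\rho^s+9r\rho^{r-1}\sqrt K\big)\Lambda.$$
Choose $s=O(\lambda^{-1}\log(1/\lambda))$ so that the first term contributes at most $\lambda^3\Lambda/2$. Then choose $r=O(\lambda^{-1}\log(K/\lambda))$ so that the second does too, and so that $3\rho^r\le\lambda$. Lem. 4.1 completes the proof. □

### 4.2 A randomized mechanism

The previous proof needs the negotiation to be accurate throughout most balls of radius $s$. We can avoid this requirement by pinning a few players at random bundles. Every choice a player might make is then close to one that the negotiation tests with positive probability.

**THEOREM 4.3.** *There is a randomized sound mechanism of radius $O(d\varepsilon^{-1}\log(1/\varepsilon))$, independent of $\Delta$, whose truthful outcome satisfies $\mathbb E\,\omega(x)\le\mathrm{OPT}+\varepsilon\Lambda$.*

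PROOF. Let $\eta=1/\lceil432\lambda^{-6}\rceil$ and $\Gamma_i=\{0,\eta,\dots,1\}^{R_i}$. Independently put each player in $Z$ with probability $\lambda$, pinned at a uniform point of $\Gamma_i$.

For $i\notin Z$, select by a fixed rule a safe offer whose premium is within $\lambda^3w_i/2$ of the infimum over safe offers. The set of safe offers is determined by $B_{r+2}(i)$, so this rule is local. To show that the set is nonempty and bound the infimum, we may exhibit any safe offer, even one defined from global data. We use Lem. 3.3 with $h_{-i}=\tilde c_{-i}$.

For $\xi\in X_i$, consider the profile $\tilde c_{-i}$ with $i$ pinned at $\xi$. Let $y_t^\xi$, $z^\xi$, $x^\xi$ and $A^\xi$ be its run, fixed point, minimizer and reference plan. Define
$$\kappa_t(\xi)=\|(Gy_t^\xi-Gz^\xi)_i\|,\qquad E_i(\xi)=[A^\xi-x^\xi]_i+3\sum_{t\le r}\rho^{r-t}\kappa_t(\xi).$$

*From reports to bundles.* Fix a report $c_i'$. Let $z_t$, $A$ and $x^*$ be the run, reference plan and minimizer of $(c_i',\tilde c_{-i})$, and take $\xi=x_i^*$. Pinning $i$ at $\xi$ changes neither the minimizer nor the fixed point. In particular, $\mathrm{prox}_{c_i'}((Gz^\xi)_i)=\xi$.

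The two negotiation maps, evaluated at $y_t^\xi$, therefore differ by at most $2\kappa_t(\xi)$. Hence
$$\|z_{t+1}-y_{t+1}^\xi\|\le\rho\|z_t-y_t^\xi\|+2\kappa_t(\xi).$$
Since $A=\frac12(z_{r+1}+Gz_r)$, we get $\|A-A^\xi\|\le2\sum_{t\le r}\rho^{r-t}\kappa_t(\xi)$. By (6), $[A-x^*]_i\le E_i(\xi)$. Lem. 3.3 now gives a safe offer with premium $2\lambda^{-1}\sqrt{w_i}\sup_\xi E_i(\xi)$.

*From bundles to the grid.* The maps for pins $\xi,\xi'$ differ by $2\|\xi-\xi'\|$ at every point. So their runs, fixed points, minimizers and reference plans each differ by at most $(4/\lambda)\|\xi-\xi'\|$. Thus $E_i$ has Lipschitz constant at most $8\sqrt2/\lambda+48/\lambda^2\le54/\lambda^2$, and
$$\sup_\xi E_i(\xi)\le54\lambda^{-2}\eta\sqrt{w_i}+\sum_{a\in\Gamma_i}E_i(a).$$

*Averaging.* Now let $z_t$ be the run of $\tilde c$, and put
$$\bar E_i=[A(\tilde c)-x^{\tilde c}]_i+3\sum_{t\le r}\rho^{r-t}\|(Gz_t-Gz^{\tilde c})_i\|.$$
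By (4), (6) and Cauchy–Schwarz, $\sum_i\sqrt{w_i}\,\bar E_i\le14(r+1)\rho^r\Lambda$ for every coin outcome.

The event that $i$ is pinned at $a$ has probability $\lambda/|\Gamma_i|$ and is independent of $E_i(a)$. On that event, $\bar E_i=E_i(a)$. Hence $\sum_a\mathbb E\,E_i(a)\le\lambda^{-1}|\Gamma_i|\,\mathbb E\,\bar E_i$. Altogether,
$$\mathbb EF\le\Big(\tfrac12\lambda^3+108\lambda^{-3}\eta+28\lambda^{-2}(1+1/\eta)^d(r+1)\rho^r\Big)\Lambda.$$
The middle term is at most $\lambda^3/4$. A suitable $r=O(d\lambda^{-1}\log(1/\lambda))$ makes the last term at most $\lambda^3/4$ and gives $3\rho^r\le\lambda$. Apply Lem. 4.1. □

### 4.3 Communication costs

A parity argument on a path shows that the dependence on $\varepsilon$ in Thm. 4.3 is nearly optimal.

**THEOREM 4.4.** *Suppose a randomized algorithm of radius $R$, given the true costs, achieves $\mathbb E\,\omega(x)\le\mathrm{OPT}+\varepsilon\Lambda$ on all instances with $d=\Delta=2$. Then $R\ge1/(8\varepsilon)-2$.*

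PROOF. Let $q=\lfloor R/2\rfloor+1$. Place players $1,\dots,4q+1$ on a path, with resource $j$ shared by players $j$ and $j+1$. Take all weights equal to 1, so $\Lambda=8q$. Resource $j$ has penalty $\mathrm{pen}_j=(x_{jj}+x_{j+1,j}-1)^+$. With $t_i=\min_jx_{ij}$, we have
$$t_j+t_{j+1}-\mathrm{pen}_j\le1.\tag{8}$$
Let $o=2q+1$ be the middle player.

In the first instance, every player has cost $-t_i$. Serving the odd players gives $-\omega=2q+1$. Pairing the players on each side of $o$ in (8) shows that every plan has $-\omega\le2q+t_o$. So the excess cost is at least $1-t_o$.

In the second instance, the two end players have cost zero instead. Serving the even players gives $-\omega=2q$. Apply (8) to both resources of $o$, and pair the remaining interior players. This gives $-\omega\le2q-t_o$, so the excess cost is at least $t_o$.

Since $R<2q$, the distribution of $t_o$ is the same in both instances. The two expected excesses sum to at least 1, so $16q\varepsilon\ge1$. Finally, $R\ge2q-2$. □

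## 5. HARD CONSTRAINTS

Now each resource has capacity 1, which must never be exceeded. Player $i$ has a private valuation $v_i$ on $[0,1]^{R_i}$ that is continuous, concave and nondecreasing, with $v_i(0)=0$. Her utility is $v_i(x_i)-p_i$. No bound on the values is known. In this section, OPT is the maximum of $\sum_iv_i(x_i)$ over feasible allocations.

**THEOREM 5.1.** *There is a mechanism of radius $(d\Delta/\varepsilon)^{O(1/\varepsilon)}$, using one shared random number, whose truthful outcome has expected welfare at least $(1-\varepsilon)\mathrm{OPT}$. For every random outcome, it is feasible, dominant-strategy truthful and individually rational, and its payments are nonnegative.*

*Suppose also that every connected component has at least $R_0=\lceil(4/\varepsilon)\ln(4/\varepsilon)\rceil$ players. Then, using private coins as well, nonnegative payments can be replaced by exact budget balance, $\sum_ip_i=0$.*

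We apply Thm. 4.2 within randomly shifted bands of values. A player's band must not depend on her own report, so we let her neighbors' reports determine it.

PROOF. Set
$$\theta=\varepsilon/44,\qquad \delta=\theta/\Delta,\qquad M=3d\Delta/\delta^2,\qquad L=\lceil1/\theta\rceil.$$
Let $V_i=v_i(\mathbf 1)$, as reported. Let $U_i$ be the largest $V_l$ among the neighbors $l\ne i$, or $0$ if there are none. Giving each user $1/\Delta$ of each resource shows that
$$\delta\sum_iV_i\le\theta\,\mathrm{OPT}.\tag{9}$$

Draw $\alpha$ uniformly from $\{0,\dots,L-1\}$, and put $\tau_q=M^{Lq+\alpha}$ for $q\in\mathbb Z$. *Band* $q$ is the interval $[\tau_q,\tau_{q+1})$. A number is *critical* if it lies in some $[\tau_q/M,M\tau_q)$. Let
$$H_q=\{i:\tau_q/M\le V_i<\tau_{q+1}\}.$$

*The band mechanism.* For a set of players, let $\mathcal M_q$ be the mechanism of Thm. 4.2 with accuracy $\varepsilon'=\delta^2/(dM^{L+1})$, applied to the following soft problem.

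- Each player consumes at most $1-\theta$ of each resource.
- Each resource has penalty $u_q(\text{load}-(1-2\theta))^+$, where $u_q=\tau_{q+1}/\delta$.
- Player $i$ has cost $-v_i(x_i)+\gamma_q\sum_jx_{ij}$, where $\gamma_q=\tau_q/(\delta M)$. The second term is collected from her as a surcharge.

Let $x^q$ be the outcome of $\mathcal M_q$ on $H_q$. By individual rationality, each player there pays at most $\tau_{q+1}$. By (B), every load in $x^q$ is at most
$$1-2\theta+\Delta\tau_{q+1}/u_q=1-\theta.\tag{10}$$

*The mechanism.* There are three cases for player $i$.

- If $U_i=0$, she receives all of $R_i$ for free when $V_i>0$, and nothing otherwise.
- If $U_i$ is critical, she receives nothing and pays nothing.
- Otherwise, let $q_i$ be the band of $U_i$. She receives her bundle and payment from $\mathcal M_{q_i}$ run on $H_{q_i}\cup\{i\}$.

Neither $U_i$ nor the set $H_{q_i}\cup\{i\}$ depends on her report. So the mechanism is truthful and individually rational. Its radius is as claimed, because $1/\varepsilon'=(d\Delta/\varepsilon)^{O(1/\varepsilon)}$.

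**Feasibility.** If $U_i=0<V_i$, all of $i$'s neighbors report value zero and receive nothing, because any surcharge is positive. Consider a resource with no such user.

Call a user in the third case *serious* if $V_i\ge\tau_{q_i}/M$. The surcharge and individual rationality limit every other user to at most $\delta$, hence to $\theta$ in total. A single serious user takes at most $1-\theta$.

Suppose $i\ne l$ are both serious. Then $U_l\ge V_i\ge\tau_{q_i}/M$, and $U_l$ is not critical, so $q_l\ge q_i$. By symmetry, $q_l=q_i=:q$. Also $V_i\le U_l<\tau_{q+1}$, so $i\in H_q$. Thus all serious users receive their bundles from $x^q$, and by (10) they take at most $1-\theta$ together.

**Efficiency.** Call $i$ *light* if $V_i=0$ or $V_i<U_i/M$. Since $\sum_iU_i\le d\Delta\sum_iV_i$, (9) shows that the values $V_i$ of the light players sum to at most $\theta\,\mathrm{OPT}$. A player who is not light is *unlucky* if $V_i$ or $U_i$ is critical, and *regular* otherwise.

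We bound the unlucky players' contribution by an averaging fact. Take a family of feasible allocations, each restricted to some set of players. Suppose that, for every resource, at most $J$ of these sets contain one of its users. Then the family has total value at most $J\cdot\mathrm{OPT}$. Indeed, the sum of the allocations divided by $J$ is feasible, and concavity applies.

Fix a resource. If it has several non-light users, let $V$ be their largest $V_i$. Their values $V_i$ lie in $[V/M,V]$, and their values $U_i$ lie in $[V/M,MV]$. So at most four shifts $\alpha$ make any of them unlucky. The same is true with a single non-light user, since each positive number is critical for exactly two shifts. For each shift, the non-light users of the resource meet at most two of the sets $H_q$.

Let $x^o$ be optimal. Apply the averaging fact to the restrictions to unlucky players, over all shifts: with $J=4$ for $x^o$, and with $J=8$ for the allocations $x^q$. Then add the light players, each of whom lies in at most two sets $H_q$. We obtain
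$$\mathbb E\sum_{i\text{ not regular}}v_i(x_i^o)\le5\theta\,\mathrm{OPT},\qquad \mathbb E\sum_q\sum_{\substack{i\in H_q\\ \text{not regular}}}v_i(x_i^q)\le10\theta\,\mathrm{OPT}.\tag{11}$$

A regular player lies in exactly one set $H_{q(i)}$, where $q(i)$ is the band of $V_i$. In the soft problem on $H_q$, consider the plan that gives $(1-2\theta)x_i^o$ to regular players and nothing to the others. It incurs no penalty, and each surcharge is at most $d\gamma_q\le\delta V_i$. Each $i\in H_q$ contributes at most $\varepsilon'du_q=\delta\tau_q/M\le\delta V_i$ to the error in Thm. 4.2. Summing over $q$ and using (9),
$$\sum_q\sum_{i\in H_q}v_i(x_i^q)\ge(1-2\theta)\sum_{i\text{ regular}}v_i(x_i^o)-3\theta\,\mathrm{OPT}.$$
With (11), this gives
$$\mathbb E\sum_{i\text{ regular}}v_i(x_i^{q(i)})\ge(1-20\theta)\,\mathrm{OPT}.$$

We compare this with what a regular player actually receives. If $U_i=0$, she receives value $V_i$. If $q_i=q(i)$, she receives $x_i^{q(i)}$. The case $q_i>q(i)$ would make her light.

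If $q_i<q(i)$, then $V_i\ge M\tau_{q_i+1}$. By (M), the bundle $(1-\theta)\mathbf 1$ costs her at most $d(2u_{q_i}+\gamma_{q_i})\le\delta V_i$. Her utility, and hence her value, is at least $(1-2\theta)V_i$.

In every case she receives value at least $(1-2\theta)v_i(x_i^{q(i)})$. So the expected welfare is at least $(1-22\theta)\mathrm{OPT}=(1-\varepsilon/2)\mathrm{OPT}$.

**Budget balance.** Mark each player independently with probability $\varepsilon/4$. A player is a *sink* if she is marked or has no marked player within distance $R_0$. By the assumption on components, this has probability at most $\varepsilon/4+(1-\varepsilon/4)^{R_0}\le\varepsilon/2$.

Give the sinks no resources, and run the mechanism above on the other players. Pass each payment to a nearest sink in the original network. Sinks' reports are never used, so truthfulness and individual rationality persist. The payments sum to zero, and the radius grows by at most $2R_0$. The expected welfare is at least $(1-\varepsilon/2)^2\,\mathrm{OPT}$. □

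The theorem also applies to matching markets. Here the resources are indivisible items, and player $i$ wants one item, with a private value $a_{ij}\ge0$ for each $j\in R_i$.

**COROLLARY 5.2.** *Matching markets have a mechanism of radius $(d\Delta/\varepsilon)^{O(1/\varepsilon)}$, using shared randomness, that is truthful and individually rational in expectation. Its expected welfare is at least $1-2\varepsilon$ times the maximum weight of a matching.*

PROOF. Apply Thm. 5.1 to the valuations
$$v_i(x_i)=\max\Big\{\sum_ja_{ij}y_{ij}:0\le y_i\le x_i,\ \sum_jy_{ij}\le1\Big\}.$$
The maximizers for the reported values form a fractional matching $y$. We will match each edge with probability exactly $(1-\varepsilon)y_{ij}$, and multiply the payments by $1-\varepsilon$. This scales truthful utility by $1-\varepsilon$. A misreport earns at most $1-\varepsilon$ times its utility in the divisible mechanism. So it suffices to do the rounding locally, which we do in the manner of [5, 6].

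Choose the least $m$ with $2^{-m}\le\varepsilon/(2\max\{d,\Delta\})$. Multiply $y$ by $1-\varepsilon/2$, and round each entry without bias to an adjacent multiple of $2^{-m}$. All loads remain at most 1. For $h=2^{-m},\dots,1/2$, perform the following phase, with $\zeta=\varepsilon/(4m)$.

1. At each vertex, pair up the edges whose values are odd multiples of $h$, leaving at most one unpaired. This forms trails, and the closed trails have even length.
2. Mark each of these edges independently with probability $\zeta$. The unmarked edges form pieces of trails.
3. Subtract $h$ on marked edges and on pieces longer than $2\lceil\zeta^{-1}\ln(2/\zeta)\rceil$. On each other piece, alternately add and subtract $h$, choosing the sign by a fair coin.

No pair increases the load of its vertex, and a vertex with an unpaired edge had load at most $1-h$. So feasibility is preserved, and all values become multiples of $2h$.

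An edge is marked or lies in a long piece with probability at most $2\zeta$. Each phase therefore preserves at least a $1-2\zeta$ fraction of its expected value. At the end, each edge is matched with probability at least $(1-\varepsilon)y_{ij}$. This probability can be computed from $y$ within the radius of the rounding. Discarding each matched edge with a suitable probability then gives equality. □

## 6. RELATED WORK

The closest work is that of Hirvonen and Ranjbaran [11], whose trusted model of local mechanisms corresponds to ours. They treat single-parameter graph problems. For example, they give a truthful $\Delta$-approximation for weighted independent set in $O(\Delta W+\log^*k)$ rounds, for maximum degree $\Delta$ and integer weights at most $W$. They ask whether running times can be sublinear in the degree, and whether truthfulness has a cost in locality. Thms. 4.2–4.4 address both questions for divisible convex planning with additive error. They do not settle them for discrete graph problems.

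Hassidim, Mansour and Vardi [10] introduced local computation mechanisms. Their results include a universally truthful $1/2$-approximation for unit-demand buyers with random demand sets of bounded size. Cor. 5.2 approaches the optimum on every bounded-degree market with item-specific values, under the weaker notion of truthfulness in expectation.

Distributed implementations of VCG [16, 18] let the agents carry out the computation, but they solve global problems. Jointly private dual decomposition [12] gives approximate truthfulness, with guarantees suited to large supplies. Without incentives, packing programs have good local approximations [13]. Running VCG in the clusters of a low-diameter decomposition [14] is a natural way to add incentives, but on general networks the cluster radius grows with $\log k$.

Several of our tools come from earlier work. Lem. 3.2 and the frozen boundary in Thm. 4.2 are related to Rebeschini and Tatikonda's study of local reoptimization [17], which starts from a known optimum. Random replacement of reports appears, for another purpose, in [1]. Paying the surplus to excluded agents goes back to [8, 4]. Shifting weight classes is a standard device in matching algorithms [9]. Our contribution is the use of safe offers, the two proofs that their premiums are small, and the report-independent choice of bands.

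## 7. DISCUSSION

We showed that exact truthfulness, individual rationality and solvency are compatible with nearly optimal convex planning in a number of rounds independent of network size. A change in one report affects only the players within that radius. If the mechanism is repeated, reporting the truth has zero regret against every sequence of reports by the others.

These guarantees have costs. Managers must be trusted, and they learn the cost functions of nearby players, whereas the mechanism of [3] exchanges only prices and demands. The deterministic offers are given by explicit convex programs, but we have no efficient procedure for selecting the offers in Thm. 4.3.

We do not know whether a deterministic mechanism can achieve radius nearly linear in $1/\varepsilon$, or whether the radius can be made independent of both $d$ and $\Delta$. Obtaining the same guarantees with short messages or with strategic managers also remains open.
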